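# The Price of Model Uncertainty in Two-Step Subsampling with Nested Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities depend on the model, whereas model averaging is used because the model is unknown. We determine the cost of this conflict for nested logistic regression models with an intercept, bounded covariates and at most $q$ parameters, under local misspecification. A pilot of size $r_0\le r$ is followed by a subsample of size $r$, which is a vanishing fraction of the data. The benchmark is an oracle that chooses both the model and the probabilities. The worst-case minimax risk ratio is asymptotic to $\frac14\log D$ as $D\to\infty$. Here $D=\min\{q,\sqrt q\,r/r_0\}$ for a local case-control pilot, and $D=\min\{q,(r/r_0)^2\}$ for the best nonrandom pilot probabilities. Sequential pilots can save at most a further factor of two. The lower bounds cover every estimator based on the sampled pairs and all second-step probabilities computed row by row from the pilot. The upper bounds are attained by pilot screening and smoothed AIC averaging, with explicit probabilities that use the covariate distribution and the center of the local neighborhood. By contrast, the MASS probabilities of Yu, Wang and Ai can lose a factor of order $q$.

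**Keywords:** Local Misspecification, Minimax Lower Bound, Nonuniform Subsampling, Pilot Sample, Smoothed AIC

## 1 Introduction

Subsampling makes regression on massive data affordable, and much is known about which rows to draw once a model is given. Local case-control sampling favors poorly predicted responses (Fithian and Hastie, 2014). Optimal subsampling also favors rows with large leverage (Wang et al., 2018; Ai et al., 2021). Leverage depends on the model, so probabilities that are optimal for one candidate may be poor for another.

Yu, Wang and Ai (2024) brought subsampling into model averaging. They derived a subsample Akaike information criterion (AIC) and established rates for the resulting smoothed AIC (S-AIC) estimator. They also asked how the probabilities should be chosen so as to serve the models that will receive large weights. Their proposal, MASS, takes a uniform pilot and then minimizes the sampling variance of the log-likelihood of the full model. Their theory does not say how close this strategy, or any other, can come to the probabilities that one would use if the best model were known.

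The conflict between design and model choice has been noticed before. Sugiyama and Rubens (2008) describe it in active learning. Dette and Franke (2001) construct maximin designs for polynomials of uncertain degree, and Alhorn et al. (2019) optimize designs for model averaging estimators. Zhu et al. (2022) study nested linear models in pure exploration bandits. The closest work on subsampling is Mahendran et al. (2023), who average the optimal probabilities of the candidates and suggest, as future work, discarding models after the pilot. With equal weights on $m$ candidates, the immediate guarantee of averaging is a factor $m$. We are not aware of a lower bound for general subsample estimators in this problem, or of a result that relates the loss to the pilot size.

We give both, with sharp leading constants, for nested logistic models in the local framework of Hjort and Claeskens (2003). The *price* is the best risk ratio to the oracle that can be guaranteed on every problem with at most $q$ parameters. With $\tau=\lim r_0/r\in[0,1]$, the results are as follows.

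| Pilot | Price, to leading order |
|---|---|
| Local case-control | $\frac14\log\min(q,\sqrt q/\tau)$ |
| Best nonrandom probabilities | $\frac14\log\min(q,1/\tau^2)$ |
| Best sequential rule | between $\frac14\log\min(q,1/\tau)$ and the line above |

The lower bound in the first line also holds for a uniform pilot. Hence such a pilot leaves a price of at least about $\frac18\log q$, even when it is as large as the main subsample. A designed pilot of any fixed relative size makes the price bounded. For MASS the risk ratio can be of order $q$, so there is room to improve from $q$ to $\log q$, and with its pilot no further.

Several tools are borrowed. The lower bound combines the van Trees inequality (Gill and Levit, 1995) with the mixture method of Ingster and Suslina (2003). Logarithmic losses from spreading a design over geometric scales also arise in Braess and Dette (2007). The analysis of the weights follows Birgé and Massart (2001) and Leung and Barron (2006). Foster et al. (2019) use the fact that a squared norm is cheaper to estimate than a vector to select models in contextual bandits, and our screening step rests on the same fact.

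Section 2 sets up the problem and Section 3 states the lower bound. Section 4 presents the strategy that attains it. Section 5 examines two existing strategies and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Model Setup and Notation

The full data are $n$ independent copies $z_i=(x_i,y_i)$ of a pair with $y\in\{0,1\}$ and
$$\operatorname{pr}(y=1\mid x)=\dot\psi(x^{\mathrm T}\beta),\qquad \psi(\theta)=\log(1+e^\theta).$$
Model $\mathcal M_k$ uses the first $q_k$ covariates, where $q_1<\dots<q_m$ and $q_m$ is the dimension of $x$.

**Assumption 1.** *The law $F$ of $x$ has bounded support, $E(xx^{\mathrm T})$ is nonsingular, the first covariate equals one, and $q_m\le q$.*

**Assumption 2.** *As $r\to\infty$, we have $r/n\to0$, $r_0/r\to\tau\in[0,1]$, and $\beta=\beta_0+2\delta/\sqrt r$. The center $\beta_0$ belongs to $\mathcal M_1$ and $\delta\in\mathbb R^{q_m}$ is arbitrary. The law $F$, the models, $\beta_0$ and $\delta$ do not change with $r$.*

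An *instance* consists of $F$, $\beta_0$ and the list of models. As usual in local minimax theory, procedures may depend on the instance but not on $\delta$. We let $r\to\infty$ first, and then study the dependence on $q$ and $\tau$.

Write $p_0(x)=\dot\psi(x^{\mathrm T}\beta_0)$, $e=y-p_0(x)$, $v=p_0(1-p_0)$ and $\bar v=E\,v(x)$. Let $E_0$ denote expectation under $\beta_0$, so that $E_0(|e|\mid x)=2v(x)$. Define the probability measure $\nu(dx)=v(x)F(dx)/\bar v$. The Gram–Schmidt process preserves the intercept and the models, so we assume $E_\nu(xx^{\mathrm T})=I$.

Let $P_k$ be the projection onto the first $q_k$ coordinates, and put
$$a_k(x)=\|P_kx\|,\qquad s_k=E_\nu a_k,\qquad c_k=s_k^2,\qquad b_k=\|\delta-P_k\delta\|^2 .$$
The intercept and Jensen's inequality give $1\le c_1\le\dots\le c_m\le q$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

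For an estimator $\tilde\beta$, set $\tilde\delta=\sqrt r(\tilde\beta-\beta_0)/2$. To leading order its Kullback–Leibler loss is $2\bar v\|\tilde\delta-\delta\|^2/r$. We therefore define its asymptotic risk as
$$R(\delta)=\lim_{M\to\infty}\limsup_{r\to\infty}E\min\{M,\|\tilde\delta-\delta\|^2\}. \tag{1}$$

### 2.2 Two-Step Subsampling Framework

A *draw with function $\varphi>0$* picks row $i$, with replacement, with probability $\varphi(z_i)/\sum_l\varphi(z_l)$, and reveals the pair $z_i$. A procedure makes $r_0$ pilot draws and then $r$ further draws. Each second-step draw may have its own function, chosen from the pilot draws and an independent random seed. This allows response-dependent probabilities, stratification and defensive mixtures. The estimator is any function of the *record*, which consists of the seed and the drawn pairs. It need not be a model average.

We distinguish three classes of pilots, each contained in the next.

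- A **plain** pilot uses $\varphi=|e|$. This is local case-control sampling, and it is uniform sampling when $\beta_0=0$.
- A **fixed** pilot uses one nonrandom function for all its draws. The function may depend on $r$.
- A **sequential** pilot chooses each function from the seed and the earlier draws.

Suppose that $\mathcal M_k$ is fitted by inverse probability weighting to $r$ draws with function $\varphi$. The usual sandwich formula gives the asymptotic risk
$$b_k+\frac{E_0(\varphi)\,E_0(e^2a_k^2/\varphi)}{4\bar v^2}\ \ge\ b_k+c_k .$$
The inequality is Cauchy–Schwarz, with equality at $\varphi=|e|a_k$. Up to scale, the second term on the left is the trace penalty in the subsample AIC of Yu, Wang and Ai (2024). An oracle that chooses both $k$ and $\varphi$ thus has risk
$$R^*(\delta)=\min_k\,(b_k+c_k)\ \ge 1. \tag{2}$$
For each class of pilots, the *price of model uncertainty* is
$$\mathcal P(q,\tau)=\sup_{\text{instances}}\ \inf_{\text{procedures}}\ \sup_\delta\frac{R(\delta)}{R^*(\delta)}. \tag{3}$$
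We denote the three prices by $\mathcal P_{\rm pl}\ge\mathcal P_{\rm fx}\ge\mathcal P_{\rm sq}$. With the convention $1/0=\infty$, let
$$D_{\rm pl}=\min(q,\sqrt q/\tau),\qquad D_{\rm fx}=\min(q,\tau^{-2}),\qquad D_{\rm sq}=\min(q,\tau^{-1}).$$

**Remark 1.** The record does not contain the sums $\sum_l\varphi(z_l)$. Some restriction of this kind is necessary, because one real number known exactly can encode the entire data set. It does not affect the limit of the estimator of Yu, Wang and Ai in our examples. There $\beta_0=0$ and $F$ has finite support, so for $\tau>0$ their normalizing average equals the known number $E_0\varphi$ up to $o_P(r^{-1/2})$.

## 3 A Lower Bound for Two-Step Subsampling

**Theorem 1.** *There is an absolute constant $D_0$ with the following property. Under Assumptions 1 and 2, for each of the three classes of pilots and the corresponding $D$,*
$$\mathcal P(q,\tau)\ \ge\ \tfrac14\log D-4\log\log D\qquad\text{whenever } D\ge D_0 .$$
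*The bound is realized on an instance with $\beta_0=0$ and finitely supported covariates.*

In the construction, each model adds a block of features that vanish outside one group of rows. The costs $c_k$ grow geometrically. If $\mathcal M_k$ is the true model, a positive share of the second-step draws must go to its last few groups. The pilot cannot tell which $k$ is true, so the second step has to reserve such a share at every scale.

The three values of $D$ are, up to logarithmic factors, the ranges of $c_k$ that can be hidden from the three kinds of pilot. With a single candidate model the ratio in (3) is at most one, so the logarithm is due entirely to model uncertainty.

**Remark 2.** If $E_\nu a_k^4\le M_4q_k^2$, Hölder's inequality gives $c_k\ge q_k/M_4$. Local case-control sampling is then within a factor $M_4$ of the optimal variance in $\mathcal M_k$. Large gains from leverage-based sampling therefore require uneven leverage, as occurs with rare features (Dong et al., 2026). Our examples are of this kind. Each has bounded covariates, but the moment bounds are not uniform in $q$.

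## 4 Smoothed AIC Averaging at the Optimal Price

### 4.1 A Subsampling Strategy for Nested Models

A *tilt* is a function $u(x)$, bounded and bounded away from zero on the support of $F$, with $E_\nu u=1$. Sampling with tilt $u$ means drawing with $\varphi=|e|u(x)$. The variance term for $\mathcal M_k$ is then $\operatorname{tr}(P_k\Sigma_u)$, where
$$\Sigma_u=E_\nu(xx^{\mathrm T}/u).$$
The following tilt serves a whole range of nested models.

**Proposition 1.** *Let Assumption 1 hold, fix $k_0\le m$, and put $a_0=s_0=0$. Define*
$$u^\dagger(x)=\frac1\kappa\sum_{l=1}^{k_0}\frac{a_l(x)-a_{l-1}(x)}{s_l+s_{l-1}},\qquad \kappa=\sum_{l=1}^{k_0}\frac{s_l-s_{l-1}}{s_l+s_{l-1}} . \tag{4}$$
*Then $u^\dagger$ is a tilt, $1\le\kappa\le1+\frac14\log(c_{k_0}/c_1)$, and*
$$\operatorname{tr}(P_k\Sigma_{u^\dagger})\le\kappa\,c_k\qquad\text{for every } k\le k_0 .$$

Each increase in a row's root leverage is discounted by the cost of the models at which it occurs. The guarantee does not depend on the number of models. For example, with at most 50 parameters, one tilt is within a factor of two of the optimal variance in every model.

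Given $r$ draws $(x_i^*,y_i^*)$ with tilt $u$, let $\tilde\beta_k$ be the maximizer over $\mathcal M_k$ of
$$\ell^*(\beta)=\frac1r\sum_{i=1}^r\frac{2\bar v}{|e_i^*|u(x_i^*)}\{y_i^*x_i^{*\mathrm T}\beta-\psi(x_i^{*\mathrm T}\beta)\},$$
or $\beta_0$ if there is no maximizer. Define
$$\mathrm{AIC}_k=-2r\ell^*(\tilde\beta_k)+8\bar v\operatorname{tr}(P_k\Sigma_u),\qquad \tilde\omega_k\propto\exp\{-\mathrm{AIC}_k/(8\bar v)\}. \tag{5}$$
This is the criterion of Yu, Wang and Ai with the normalization and the penalty replaced by their limits. The exponent agrees with theirs when $\bar v=1/4$.

### 4.2 Theoretical Properties

Algorithm S.1 uses the pilot to decide whether a model of large cost is needed. If so, it selects one and uses the optimal tilt for that model. Otherwise it applies (4) and (5) to the models of small cost.

**Theorem 2.** *Under Assumptions 1 and 2, consider plain or fixed pilots and the corresponding $D$. For every instance, Algorithm S.1, which uses $F$ and $\beta_0$, satisfies*
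$$\sup_\delta\frac{R(\delta)}{R^*(\delta)}\ \le\ \tfrac14\log D+C(1+\log D)^{3/4},$$
*where $C$ is an absolute constant.*

Since $D_{\rm fx}\le D_{\rm sq}^2$, the two theorems give the following corollary.

**Corollary 1.** *Under Assumptions 1 and 2:*

1. *$\mathcal P_{\rm pl}\sim\frac14\log D_{\rm pl}$ as $D_{\rm pl}\to\infty$.*
2. *$\mathcal P_{\rm fx}\sim\frac14\log D_{\rm fx}$ and $\mathcal P_{\rm sq}\ge\{\frac12-o(1)\}\mathcal P_{\rm fx}$ as $D_{\rm fx}\to\infty$.*
3. *If $q\to\infty$ and $\tau\le1/q$, all three prices are asymptotic to $\frac14\log q$.*
4. *If $q\to\infty$, then $\mathcal P_{\rm fx}$ and $\mathcal P_{\rm sq}$ are bounded exactly when $\tau$ stays away from zero. In contrast, $\mathcal P_{\rm pl}\ge\{\frac18-o(1)\}\log q$ for all $\tau\le1$.*

The case $\tau=0$ covers the common assumption $r_0=o(r)$. Such a pilot can suffice to estimate the optimal probabilities for a given model, but it does not reduce the leading term of the price.

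## 5 Comparison with Existing Strategies

Let $\tilde\beta^0$ be the full-model estimate from a uniform pilot. Yu, Wang and Ai (2024) compare two choices for the second step:
$$\varphi_{\rm MASS}=|y\,x^{\mathrm T}\tilde\beta^0-\psi(x^{\mathrm T}\tilde\beta^0)|,\qquad \varphi_{\rm OSMAC}=|y-\dot\psi(x^{\mathrm T}\tilde\beta^0)|\,\|x\|.$$

**Proposition 2.** *Let $q\ge5$, $d=\lfloor(q-1)/2\rfloor$ and $\tau\in(0,1]$. There is an instance with two candidate models on which every estimator based on the record has*
$$\sup_\delta\frac{R(\delta)}{R^*(\delta)}\ge\frac d8\ \text{ under MASS},\qquad \sup_\delta\frac{R(\delta)}{R^*(\delta)}\ge\frac{\sqrt d}{16}\ \text{ under OSMAC}.$$
*The same bounds hold if either strategy is mixed with uniform sampling in any fixed proportion.*

No change to the model weights can remove these losses, because they are already present in the sampled data.

## 6 Conclusion

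For nested logistic models under local misspecification, not knowing the model at the sampling stage has a logarithmic worst-case cost. We have found its leading constant for plain and fixed pilots, and have shown that pilot screening followed by S-AIC averaging attains it. Three limitations remain. For sequential pilots our bounds can differ by a factor of two. The attaining procedure is a local one, which uses $F$ and $\beta_0$. Finally, its remainder constants are not optimized, and we have not studied its finite-sample behavior.

---

# Supplementary Material

## S.1 Detailed Algorithm

Let $D$ be $D_{\rm pl}$ or $D_{\rm fx}$, and let $D_1$ be a sufficiently large absolute constant. Put $L=\log\max(D,D_1)$ and $\epsilon=L^{-1/4}\le1/2$. For $j\ge0$, define
$$B_j=2^jc_1L^4e^L,\qquad k_j=\max\{k:c_k\le B_j\},\qquad \Delta_j=P_{k_j}-P_{k_0}.$$
Let $J$ be the first $j$ with $k_j=m$. The pilot tilt is $u_0=1$ in the plain case. In the fixed case it is
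$$u_0=\frac12+\frac12\sum_{j\ge1}\frac{a_{k_j}}{j(j+1)s_{k_j}} .$$

**Algorithm S.1.**

1. If $J=0$, ignore the pilot and set $\hat\jmath=0$. Otherwise draw the pilot with tilt $u_0$ and compute
$$Z^0=\frac{\sqrt r}{r_0}\sum_{i=1}^{r_0}\frac{(2y_i^*-1)x_i^*}{u_0(x_i^*)},\qquad \Gamma=\Sigma_{u_0}/\tau .$$
Let $\hat\jmath$ minimize $B_j\mathbb 1(j>0)-\|\Delta_jZ^0\|^2+\operatorname{tr}(\Delta_j\Gamma)$ over $0\le j\le J$.
2. If $\hat\jmath>0$, put $k=k_{\hat\jmath}$, make $r$ draws with tilt $a_k/s_k$, and return $\tilde\beta_k$.
3. If $\hat\jmath=0$, make $r$ draws with tilt $(1-\epsilon)u^\dagger+\epsilon$, where $u^\dagger$ is given by (4). Group the indices $k\le k_0$ by the integer part of $\log(c_k/c_1)/\log(1+\epsilon)$, and let $\mathcal K$ contain the largest index of each group. Return $\sum_{k\in\mathcal K}\tilde\omega_k\tilde\beta_k$, with the weights (5) normalized over $\mathcal K$.

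If $J>0$, then $q\ge c_m>B_0\ge D$. In that case $\tau>0$, and $D=\sqrt q/\tau$ for a plain pilot while $D=\tau^{-2}$ for a fixed pilot.

## S.2 Proofs

Throughout, $o(1)$ refers to $r\to\infty$ with the instance fixed.

### S.2.1 Some useful lemmas

**Layered instances.** Take integers $d,T\ge1$ and positive numbers $g_1,\dots,g_T$ with $\sum_lg_l^2\le d$. The covariates are the intercept and $x_{lj}$, for $l\le T$ and $j\le d$.

For each $(l,j)$ and each sign, put mass $g_l^2/(2d^2)$ on the point where $x_{lj}=\pm d/g_l$ and all other non-intercept covariates vanish. The $2d$ points with a given $l$ form *layer $l$*, which has mass $g_l^2/d$. Put the remaining mass on the point where all $x_{lj}$ vanish.

Let $\beta_0=0$, and let $\mathcal M_t$ contain the intercept and all $x_{lj}$ with $l\le t$. Then $\nu=F$ and $E(xx^{\mathrm T})=I$. Since $a_t\le1+d/g_l$ on layer $l\le t$ and $a_t=1$ elsewhere,
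$$s_t\le1+\sum_{l\le t}g_l . \tag{S.1}$$
The law of $z$ is $F_\delta=(1+f_\delta)F_0$, where
$$f_\delta(z)=(2y-1)\tanh(x^{\mathrm T}\delta/\sqrt r).$$
In the *idealized experiment*, a draw with function $\varphi$ has, given the past, the law $Q_{\delta,\varphi}\propto\varphi F_\delta$.

**Lemma S.1.** *On a layered instance, the total variation distance between the laws of the record in the actual and idealized experiments tends to zero, uniformly over procedures and bounded sets of $\delta$.*

*Proof.* Let $\hat F$ be the empirical law of the full data, and put $\eta_n=\max_z|\hat F(z)/F_\delta(z)-1|$ over the finite support. Then $E\eta_n^2=O(1/n)$. Given the full data and the past, a draw has law proportional to $\varphi\hat F$. If $\eta_n\le1/2$, its density with respect to $Q_{\delta,\varphi}$ lies within $4\eta_n$ of one, whatever $\varphi$ is.

By the chain rule, the conditional Kullback–Leibler divergence between the records is at most $16(r+r_0)\eta_n^2$. Apply Pinsker's inequality, average over the full data, and use $r/n\to0$. □

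Fix $K>0$ and sets $I_l\subset\{1,\dots,d\}$, and let $w_l^2=Kg_l^2/d$. Under the prior $\Pi_t$, set $\delta_{lj}=w_l\zeta_{lj}$ for $l\le t$ and $j\in I_l$. The $\zeta_{lj}$ are independent with density $\frac{15}{16}(1-\zeta^2)^2$ on $[-1,1]$, which has Fisher information 10. All other coordinates of $\delta$ are zero.

**Lemma S.2.** *Suppose that, along a subsequence of $r$, the expected number of draws in layer $l$ is at most $r\{\alpha_l+o(1)\}$ for each $l\le t$. Here both steps are counted, and the expectation is under $\Pi_t$ in the idealized experiment. Then*
$$\sup_\delta\frac{R(\delta)}{R^*(\delta)}\ \ge\ \Big(1+\sum_{l\le t}g_l\Big)^{-2}\sum_{l\le t}\frac{(|I_l|/d)^2g_l^2}{\alpha_l+10/K}. \tag{S.2}$$

*Proof.* Work in the idealized experiment. The score of the record for $\delta_{lj}$ is a sum of martingale differences, one for each draw. Each is the conditionally centered version of
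$$\frac{\partial}{\partial\delta_{lj}}\log(1+f_\delta)=\frac{(2y-1)x_{lj}(1-f_\delta)}{\sqrt r}.$$
Let $rn_{lj}$ be the expected number of draws with $x_{lj}\ne0$ under $\Pi_t$. The prior average of the Fisher information for $\delta_{lj}$ is then at most $\{1+o(1)\}n_{lj}d^2/g_l^2$.

The van Trees inequality bounds the Bayes squared error below by the reciprocal of the average Fisher information plus the information of the prior (Gill and Levit, 1995). Apply it conditionally on the other coordinates, and then use Jensen's inequality. For $j\in I_l$, every estimator satisfies
$$E(\tilde\delta_{lj}-\delta_{lj})^2\ge\{1-o(1)\}\frac{g_l^2/d^2}{n_{lj}+10/(Kd)} .$$
Sum over $j\in I_l$ by the Cauchy–Schwarz inequality, and then over $l\le t$. Along the subsequence, the Bayes risk is at least the last sum in (S.2), up to $o(1)$.

The support of $\Pi_t$ is a box. If $M$ exceeds its squared diameter, the projection of $\tilde\delta$ onto the box has loss at most $\min\{M,\|\tilde\delta-\delta\|^2\}$. The bound therefore holds for the truncated loss, and by Lemma S.1 it holds in the actual experiment. By the reverse Fatou lemma, the supremum of $R(\delta)$ over the box is at least the same sum. On the box $b_t=0$, so $R^*(\delta)\le s_t^2$. Now use (S.1). □

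The remaining lemmas concern an arbitrary instance.

**Lemma S.3.** *Suppose that $N$ draws are made with tilt $u$, where $N/r\to\lambda>0$. Given the full data, the law of*
$$Z_r=\frac{\sqrt r}{N}\sum_{i=1}^N\frac{(2y_i^*-1)x_i^*}{u(x_i^*)}$$
*converges weakly, in probability, to $\mathcal N(\delta,\Sigma_u/\lambda)$. If $N=r$, then for every $k$,*
$$\frac{\sqrt r}{2}(\tilde\beta_k-\beta_0)=P_kZ_r+o_P(1),$$
$$\frac{\mathrm{AIC}_k+2r\ell^*(\beta_0)}{4\bar v}=-\|P_kZ_r\|^2+2\operatorname{tr}(P_k\Sigma_u)+o_P(1).$$

*Proof.* Since $(2y-1)|e|=e$, the conditional mean of $Z_r$ is
$$\frac{\sqrt r\,n^{-1}\sum_le_lx_l}{n^{-1}\sum_l|e_l|u(x_l)} .$$
The numerator has mean $2\bar v\delta+o(1)$ and variance $O(r/n)$. The denominator tends to $2\bar v$ in probability. The summands of $Z_r$ are bounded and conditionally independent and identically distributed. Their conditional covariance tends to $E_0(|e|xx^{\mathrm T}/u)/(2\bar v)=\Sigma_u$. The Lindeberg theorem gives the first claim.

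For $N=r$, the gradient of $\ell^*$ at $\beta_0$ is $2\bar vZ_r/\sqrt r$. Its Hessian tends to $-\bar vI$, and its third derivatives are bounded. Hence, uniformly for $g$ in compact sets,
$$r\{\ell^*(\beta_0+2g/\sqrt r)-\ell^*(\beta_0)\}=4\bar v\,(g^{\mathrm T}Z_r-\|g\|^2/2)+o_P(1).$$
The left side is concave and $Z_r$ is tight. Its maximizer over the range of $P_k$ is therefore $P_kZ_r+o_P(1)$, and its maximum is $2\bar v\|P_kZ_r\|^2+o_P(1)$. □

**Lemma S.4.** *Let $0<\epsilon<1$ and $Z\sim\mathcal N(\delta,\Sigma)$, where $\|\Sigma\|\le1/\epsilon$. For $k$ in a list $\mathcal K$, put $t_k=\operatorname{tr}(P_k\Sigma)$, $C_k=-\|P_kZ\|^2+2t_k$ and $\omega_k\propto e^{-C_k/2}$. Then*
$$(1-\epsilon)\,E\Big\|\sum_{k\in\mathcal K}\omega_kP_kZ-\delta\Big\|^2\le\min_{k\in\mathcal K}(b_k+t_k)+18\epsilon^{-2}\log|\mathcal K| .$$

*Proof.* Write $\xi=Z-\delta$ and $C_k'=C_k+\|\delta\|^2+2\delta^{\mathrm T}\xi$, so that $EC_k'=b_k+t_k$. Direct expansion gives
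$$(1-\epsilon)\|P_kZ-\delta\|^2-C_k'=X_k+Y_k,$$
where
$$X_k=-2(\delta-P_k\delta)^{\mathrm T}\xi-\epsilon b_k,\qquad Y_k=(2-\epsilon)\|P_k\xi\|^2-2t_k .$$
Take $\lambda=\epsilon^2/8$. Then $\log Ee^{\lambda X_k}\le(2\lambda^2/\epsilon-\lambda\epsilon)b_k\le0$.

Next, apply $-\frac12\log(1-2a)\le a/(1-2a)$ to the eigenvalues of $(2-\epsilon)\lambda P_k\Sigma P_k$, which are at most $\epsilon/4$. This gives
$$\log Ee^{\lambda Y_k}\le\frac{(2-\epsilon)\lambda t_k}{1-\epsilon/2}-2\lambda t_k=0 .$$
Thus $E\max_kX_k$ and $E\max_kY_k$ are each at most $8\epsilon^{-2}\log|\mathcal K|$.

The weights minimize $\sum_k\omega_kC_k'+2\sum_k\omega_k\log\omega_k$ over the simplex. Consequently $\sum_k\omega_kC_k'\le\min_kC_k'+2\log|\mathcal K|$. Convexity of the squared norm completes the proof. □

### S.2.2 Proof of Theorem 1

**Step 1: the instance.** In this proof $L=\log D$, which is assumed large. Put
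$$\eta=1/L,\qquad K=L^3,\qquad T=\Big\lfloor\frac{\log(DL^{-15})}{2\eta}\Big\rfloor,\qquad G=e^{2\eta T},\qquad g_l=e^{\eta l}-e^{\eta(l-1)} .$$
Let $d=\lfloor qL^{-2}\rfloor$ for plain pilots, and $d=\lfloor DL^{-13}\rfloor$ otherwise. Then
$$T\le L^2/2,\qquad 1+Td\le q,\qquad \sum_lg_l^2\le G\le DL^{-15}\le d/L .$$
The layered instance is therefore admissible, and $1+\sum_{l\le t}g_l=e^{\eta t}$.

Fix a procedure and work in the idealized experiment. For plain and sequential pilots, take $I_l=\{1,\dots,d\}$.

For a plain or fixed pilot with function $\varphi_0$, write $p^0_{lj}=Q_{0,\varphi_0}(x_{lj}\ne0)$. In the fixed case, take $I_l=\{j:p^0_{lj}\le L/d\}$ and pass to a subsequence along which these sets are constant. Since the $p^0_{lj}$ sum to at most one, in all cases
$$|I_l|\ge(1-1/L)d .$$

**Step 2: the pilot cannot identify $t$.** Let $\mathrm{TV}_t$ be the total variation distance between the laws of the seed and pilot draws under $\Pi_t$ and under $\delta=0$. We claim that
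$$\mathrm{TV}_t\le L^{-3}+o(1)\qquad\text{for all } t\le T. \tag{S.3}$$
The calculations below use the identity
$$\frac{dQ_{\delta,\varphi}}{dQ_{0,\varphi}}-1=\frac{f_\delta-Q_{0,\varphi}f_\delta}{1+Q_{0,\varphi}f_\delta}, \tag{S.4}$$
where $Qf$ denotes the mean of $f$ under $Q$.

*Sequential pilots.* On the support of $\Pi_t$ we have $(x^{\mathrm T}\delta)^2\le Kd$. By (S.4), each draw contributes chi-squared divergence at most $\{1+o(1)\}Kd/r$, whatever its function is. The chain rule, Pinsker's inequality and convexity give $\mathrm{TV}_t\le(\tau Kd)^{1/2}+o(1)$. Since $D\le1/\tau$, we have $\tau Kd\le L^{-10}$, which proves (S.3).

*Plain and fixed pilots.* The pilot draws are independent and identically distributed given $\delta$, and are independent of the seed. Let $H$ be the covariance matrix of $(2y-1)x$ under $Q_{0,\varphi_0}$. By (S.4), the inner product in $L_2(Q_{0,\varphi_0})$ of the likelihood ratios at $\delta$ and $\delta'$ equals $1+\delta^{\mathrm T}H\delta'/r+o(1/r)$. This holds uniformly in $\varphi_0$ and over the support of the prior.

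The chi-squared divergence of the pilot mixture from the null law thus satisfies
$$1+\chi^2\le\{1+o(1)\}\,E\exp(\tau\zeta^{\mathrm T}\tilde H\zeta').$$
Here $\zeta'$ is an independent copy of $\zeta$, and $\tilde H$ has entries $w_lw_{l'}H_{lj,l'j'}$ on the coordinates that are random under $\Pi_t$.

A covariance matrix is dominated by the second moment matrix, and at most one $x_{lj}$ is nonzero at any point. Hence $0\preceq\tilde H\preceq\operatorname{diag}(Kd\,p^0_{lj})$, and
$$\tau^2\|\tilde H\|_{\mathrm F}^2\le\tau^2K^2d^2\sum_{l}\sum_{j\in I_l}(p^0_{lj})^2=:\Theta .$$

- For a fixed pilot, $\Theta\le\tau^2K^2dL\le L^{-6}$, because $D\le\tau^{-2}$.
- For a plain pilot, $p^0_{lj}=g_l^2/d^2$. Hence $\Theta\le\tau^2K^2G^2/d\le2L^{-22}$, because $D^2\le q/\tau^2$.

The coordinates of $\zeta$ and $\zeta'$ are independent, centered and bounded by one. Their moment generating functions are therefore at most that of a standard normal variable. Replacing first $\zeta'$ and then $\zeta$ by standard normal vectors gives
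$$E\exp(\tau\zeta^{\mathrm T}\tilde H\zeta')\le\det(I-\tau^2\tilde H^2)^{-1/2}\le e^{\Theta}.$$
Since $\mathrm{TV}_t\le\frac12\sqrt{\chi^2}$, the claim (S.3) follows.

**Step 3: one allocation must serve all $t$.** Let $\varphi_1,\dots,\varphi_r$ be the second-step functions, and put
$$p_l=\frac1r\sum_{i=1}^rQ_{0,\varphi_i}(\text{layer } l).$$
The $p_l$ are functions of the seed and the pilot draws, and $\sum_lp_l\le1$. Pass to a further subsequence along which their expectations under $\delta=0$ converge, with limits $\bar p_l$.

By (S.3) and (S.4), the expected number of second-step draws in layer $l$ under any $\Pi_t$ is at most $r\{\bar p_l+L^{-3}+o(1)\}$. The pilot adds at most $r\{\tau_l+o(1)\}$, where $\tau_l=\tau g_l^2/d$ in the plain case and $\tau_l=\tau\le D^{-1/2}$ otherwise. In each case $\sum_l\tau_l\le1/L$.

Set $A_l=\bar p_l+\tau_l+11L^{-3}$. These numbers do not depend on $t$, and $\sum_lA_l\le1+7/L$. Write $\mathcal R=\sup_\delta R(\delta)/R^*(\delta)$. Lemma S.2 gives
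$$\mathcal R\ge(1-1/L)^2e^{-2\eta t}\sum_{l\le t}\frac{g_l^2}{A_l},\qquad t=1,\dots,T. \tag{S.5}$$

**Step 4: averaging over $t$.** Summing a geometric series gives
$$\sum_{t=l}^Te^{-2\eta t}g_l^2=\tanh(\eta/2)\,\{1-e^{-2\eta(T-l+1)}\}.$$
Also,
$$\sum_{l=1}^T\{1-e^{-2\eta(T-l+1)}\}^{1/2}\ge T-\sum_{i\ge1}e^{-2\eta i}\ge T-\frac1{2\eta}.$$
Average (S.5) over $t$ and apply the Cauchy–Schwarz inequality to obtain
$$\mathcal R\ge\frac{(1-1/L)^2}{1+7/L}\,\tanh(\eta/2)\,(T-1/\eta)\ \ge\ \frac{\eta T}{2}-O(1).$$
Finally, $\eta T/2=L/4-(15/4)\log L-O(1/L)$. Both $O$ terms have absolute constants, so $\mathcal R\ge L/4-4\log L$ for large $L$. □

### S.2.3 Proof of Proposition 1

The increments $a_l-a_{l-1}$ are nonnegative and bounded, and $a_1\ge1$. Hence $u^\dagger$ is a tilt. For $k\le k_0$, the Cauchy–Schwarz inequality gives
$$a_k^2=\Big\{\sum_{l\le k}(a_l-a_{l-1})\Big\}^2\le\kappa u^\dagger\sum_{l\le k}(a_l-a_{l-1})(s_l+s_{l-1}).$$
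Divide by $u^\dagger$ and integrate with respect to $\nu$:
$$\operatorname{tr}(P_k\Sigma_{u^\dagger})\le\kappa\sum_{l\le k}(s_l^2-s_{l-1}^2)=\kappa c_k .$$
The first term in the definition of $\kappa$ equals one. Each later term equals $\tanh\{\frac14\log(c_l/c_{l-1})\}$, which lies between zero and $\frac14\log(c_l/c_{l-1})$. Summation proves the bounds on $\kappa$. □

### S.2.4 Proof of Theorem 2

**Step 1: the Gaussian limit.** There are finitely many possible second-step tilts. Given the full data, samples drawn with these tilts may be taken independent of the pilot, so Lemma S.3 applies jointly.

In the limit $Z^0\sim\mathcal N(\delta,\Gamma)$, with $\Gamma$ positive definite. Ties in the definition of $\hat\jmath$ have probability zero. Indeed, the difference of two criteria is either a nonconstant polynomial in $Z^0$ or a nonzero constant.

By the continuous mapping theorem, and then monotone convergence in (1), $R(\delta)$ equals the risk in the following experiment. The index $\hat\jmath$ is computed from $Z^0$. One then observes $Z\sim\mathcal N(\delta,\Sigma_u)$ for the selected tilt $u$, with independent noise. The estimate is $P_{k_{\hat\jmath}}Z$ if $\hat\jmath>0$, and the average in Lemma S.4 if $\hat\jmath=0$.

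**Step 2: screening.** Put $\Phi_j=b_{k_j}+B_j\mathbb 1(j>0)$. We show that
$$E\,\Phi_{\hat\jmath}\le6R^*(\delta). \tag{S.6}$$
If $J=0$, then $\Phi_0=b_m=0$. Suppose that $J>0$.

Let $k^*$ attain the minimum in (2), and let $j^*$ be the first $j$ with $k_j\ge k^*$. If $j^*>0$, then $B_{j^*}\le2c_{k^*}$. In either case,
$$\Phi_{j^*}\le2R^*(\delta).$$

We next bound the noise, for $1\le j\le J$.

- For a plain pilot, $\|\Gamma\|=1/\tau\le D$ and $\|\Delta_j\Gamma\Delta_j\|_{\mathrm F}^2\le q/\tau^2=D^2$.
- For a fixed pilot, $\|\Gamma\|\le2/\tau$ and $\operatorname{tr}(P_{k_j}\Gamma)\le2j(j+1)B_j/\tau$. Hence $\|\Delta_j\Gamma\Delta_j\|_{\mathrm F}^2\le8j^2DB_j$, where $j\le\log_2B_j$.

Since $B_j\ge L^4e^L$, for large $D_1$ we have $B_j\ge5000\,D\log^3B_j$. With $\lambda_j=16(\log B_j)/B_j$, both pilots therefore satisfy
$$\lambda_j\|\Gamma\|\le1/16,\qquad \lambda_j\|\Delta_j\Gamma\Delta_j\|_{\mathrm F}^2\le B_j/16 . \tag{S.7}$$

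Write $\xi=Z^0-\delta$, and set
$$U_j=\|\Delta_j\xi\|^2-\operatorname{tr}(\Delta_j\Gamma),\qquad W_j=2\delta^{\mathrm T}(\Delta_j-\Delta_{j^*})\xi .$$
The criterion at $j$ equals $\Phi_j-b_{k_0}-2\delta^{\mathrm T}\Delta_j\xi-U_j$. The definition of $\hat\jmath$ thus implies
$$\Phi_{\hat\jmath}\le\Phi_{j^*}+W_{\hat\jmath}+U_{\hat\jmath}-U_{j^*}. \tag{S.8}$$

For $j\ge1$, use (S.7) and the inequality $-\frac12\log(1-2a)-a\le2a^2$, valid for $0\le a\le1/4$. They give $\log Ee^{\lambda_jU_j}\le\lambda_jB_j/8$. Since $EX_+\le\lambda^{-1}Ee^{\lambda X}$ for any random variable $X$ and any $\lambda>0$,
$$E(U_j-B_j/4)_+\le\lambda_j^{-1}e^{-\lambda_jB_j/8}\le1/B_j .$$

For $j\ne j^*$, the variable $W_j$ is centered normal with variance at most $4\|\Gamma\|(\Phi_j+\Phi_{j^*})$. Moreover, $\Phi_j+\Phi_{j^*}\ge B_{\max(j,1)}$. The same argument, with $\lambda_{\max(j,1)}$, yields
$$E\{W_j-(\Phi_j+\Phi_{j^*})/4\}_+\le1/B_{\max(j,1)} .$$

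These bounds sum to at most $5/B_1\le1/2$. Also $U_0=W_{j^*}=0$ and $EU_{j^*}=0$. Taking expectations in (S.8) now gives
$$\tfrac12E\Phi_{\hat\jmath}\le\tfrac54\Phi_{j^*}+\tfrac12 .$$
This proves (S.6), because $R^*(\delta)\ge1$.

**Step 3: estimation.** Given $\hat\jmath=j>0$, the risk is $b_{k_j}+c_{k_j}\le\Phi_j$.

Given $\hat\jmath=0$, the tilt $u=(1-\epsilon)u^\dagger+\epsilon$ has $\|\Sigma_u\|\le1/\epsilon$. By Proposition 1,
$$\operatorname{tr}(P_k\Sigma_u)\le\kappa c_k/(1-\epsilon)\qquad\text{for } k\le k_0 .$$
The list $\mathcal K$ contains an index $k\ge\min(k^*,k_0)$ with $c_k\le(1+\epsilon)c_{k^*}$. For this index, $b_k\le b_{k^*}+\Phi_0$. Put $\kappa'=\kappa(1+\epsilon)/(1-\epsilon)\ge1$. By Lemma S.4, the conditional risk is at most
$$(1-\epsilon)^{-1}\{\Phi_0+\kappa'R^*(\delta)+18\epsilon^{-2}\log|\mathcal K|\}.$$

Combining the two cases with (S.6) and $R^*(\delta)\ge1$ gives
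$$\frac{R(\delta)}{R^*(\delta)}\le\frac{6+\kappa'+18\epsilon^{-2}\log|\mathcal K|}{1-\epsilon}.$$
Since $c_{k_0}/c_1\le L^4e^L$, we have $\kappa\le L/4+\log L+1$, and $|\mathcal K|\le L^2$ for large $D_1$. With $\epsilon=L^{-1/4}$, the right side is $L/4+O(L^{3/4})$. Finally, $L\le\log D+\log D_1$, which gives the stated bound. □

### S.2.5 Proof of Proposition 2

Use the layered instance with $T=2$, $g_1=1$ and $g_2=\sqrt{d/2}$. Its layers have masses $1/d$ and $1/2$. Take $t=1$ and $I_1=\{1,\dots,d\}$ in Lemma S.2, and fix $K$.

Under $\Pi_1$, the pilot estimate tends to zero in probability. Uniformly on the finite support, $\varphi_{\rm MASS}$ then tends to $\log2$ and $\varphi_{\rm OSMAC}$ tends to $\|x\|/2$.

Under MASS, with or without a uniform component, layer 1 receives a limiting share $1/d$ of the draws in each step. We may therefore take $\alpha_1=2/d$.

Under OSMAC, we have $E\|x\|\ge g_2$, so the limiting second-step share of layer 1 is at most $(1+1/d)/g_2$. Allowing for the pilot and a uniform component, we may take
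$$\alpha_1=\frac{1+1/d}{g_2}+\frac2d\le\frac4{\sqrt d}.$$

Lemma S.2 bounds the risk ratio below by $1/\{4(\alpha_1+10/K)\}$. Letting $K\to\infty$ proves both claims. □
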